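# One Moving Statistic and Three Close Snapshots Suffice to Learn Linearly Parametrized Gradient-Flow SDEs in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** The exact temporal marginals of a gradient-flow SDE are known to determine its drift and diffusivity if and only if they are not stationary. We prove a computational counterpart for finite samples in high dimension. Suppose that the drift is an unknown linear combination of known Lipschitz vector fields, the noise is isotropic with unknown constant diffusivity, and fourth moments are bounded. Given one bounded statistic whose mean changes at an inverse-polynomial rate, our algorithm learns the diffusivity from unpaired samples of three snapshots, taken at positive times with inverse-polynomial spacing. Its cost is polynomial in the dimension, the number of fields, the regularity bounds and the inverse accuracy. It needs no mixing, no convexity and no smoothness of the initial law. If the fields are gradients, it also learns the drift in $L^2$ of the first snapshot. If their Gram matrix is also well conditioned, all parameters are learned at rate $n^{-1/2}$, at a spacing independent of the accuracy. Finally, when sampling times can be chosen freely, the diffusivity is learnable in polynomial time over a family of such SDEs and their half-speed copies if and only if non-stationarity of the family is detectable in polynomial time.

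## 1 INTRODUCTION

A differentiating cell is often pictured as a noisy particle descending a landscape whose coordinates are gene expression levels. The corresponding model is

$$
\mathrm dX_t=b(X_t)\,\mathrm dt+\sigma\,\mathrm dW_t,\qquad X_t\in\mathbb R^d, \tag{1}
$$

which is a *gradient-flow* SDE when $b=-\nabla\Psi$. A sequenced cell cannot be measured again, so the data are unpaired samples from the marginals $p_t$ of $X_t$.

Early theory recovered a gradient drift from the marginals when $\sigma$ was given (Hashimoto et al., 2016; Weinreb et al., 2018; Lavenant et al., 2024). Guan et al. (2026) removed that requirement:

> The exact marginals are non-stationary $\iff$ $\nabla\Psi$ and $\sigma^2$ are identifiable.

They list two questions among those left open: what can be learned from finitely many samples, and whether their joint inference algorithm converges to the truth. Both questions are most pressing in high dimension, where the marginals cannot be estimated as densities. We therefore ask:

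> **Q:** *When can the drift and the diffusivity be learned from snapshots with polynomially many samples and in polynomial time?*

Non-stationarity is not enough. Marginals can be far apart in total variation and still require exponentially many samples to reveal $\sigma$ (Example 2.5). There is also an obstacle in the existing proof. It subtracts two competing models and appeals to uniqueness of the equilibrium of the resulting *residual process*. A direct quantitative version would need that process to mix. But its drift is a difference of candidate drifts, so it may mix exponentially slowly or have no equilibrium.

**Contributions.** We turn the residual process into a computational tool. Simulating it for a polynomial time converts any statistic that moves into two test functions, one of which exposes the residual (Theorem 3.1). This holds for arbitrary Lipschitz drifts and does not involve mixing. Under bounds on the coefficients and on fourth moments, we obtain three consequences.

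1. **Polynomial-time learning from three close snapshots.** Suppose that the drift lies in the span of a known dictionary and that one bounded statistic moves at an inverse-polynomial rate. We learn $\sigma^2$ in polynomial time, even if the drift has an unidentifiable rotational part. For a dictionary of gradients, we also learn the drift in $L^2$ of the first snapshot (Theorem 4.3). With a well-conditioned Gram matrix, we obtain the rate $n^{-1/2}$ at a fixed small spacing (Theorem 4.4).

2. **Polynomial sample complexity for nonlinear classes.** Given such a statistic and any finite list of Lipschitz drifts containing a close approximation of the truth, the number of samples needed for $\sigma^2$ is only logarithmic in the length of the list (Theorem 3.3).

3. **A characterization.** For families of dictionary models with freely chosen sampling times, Theorem 5.1 shows:

> Non-stationarity is detectable in polynomial time $\iff$ $\sigma^2$ is learnable in polynomial time over the family and its half-speed copies.

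The moving statistic can be as simple as the mean expression of one gene.

## 2 MATHEMATICAL SETUP

We work with $D=\sigma^2/2$ and the generator $\mathcal L_{b,D}=b\cdot\nabla+D\Delta$, whose semigroup is $P_t$. We observe independent samples from

$$
p^j=p_{t_0+jh},\qquad j=0,1,2,\qquad 0<h\le1 .
$$

Write $\langle\mu,f\rangle=\int f\,\mathrm d\mu$ and $\|\mu\|=\sup_{|f|\le1}\langle\mu,f\rangle$. For a vector field, let $\|v\|_{\rm Lip}=|v(0)|+\mathrm{Lip}(v)$. A single known number $K\ge2$ measures the size of the problem.

**Assumption 2.1 (Regularity).** We have $d\le K$, $\|b\|_{\rm Lip}\le K$, $K^{-1}\le D\le K$ and $t_0\ge K^{-1}$. Moreover, $\mathbb E|X_t|^4\le K^4$ for $0\le t\le t_0+2h$.

**Assumption 2.2 (Dictionary; used in Sections 4 and 5).** We have $b=b_\theta=\sum_{j=1}^m\theta_jv_j$, where the fields $v_j$ are known, $m\le K$, $\|v_j\|_{\rm Lip}\le K$ and $|\theta|\le K$. A *gradient dictionary* has $v_j=-\nabla\Psi_j$ with known $\Psi_j$.

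Linear drifts, pairwise gene interactions expanded in a finite Lipschitz basis, and random feature models all have this form.

**Definition 2.3 (Witness).** A *witness* is a Borel function $g:\mathbb R^d\to[-1,1]$ with $|\langle p^1-p^0,g\rangle|\ge h/K$.

All these conditions remain true when $K$ is increased. The letter $C$ denotes an absolute constant that may change between occurrences, and numbered constants are fixed. Running times count real arithmetic operations, Gaussian draws, and evaluations of elementary functions and of the given functions. Accuracies $\varepsilon$ lie in $(0,1)$ and failure probabilities $\alpha$ in $(0,1/2)$.

Let $S_\rho f(x)=\mathbb Ef(x+\rho Z)$ with $Z\sim\mathcal N(0,I)$. Let $\chi_r(x)=\chi(|x|/r)$, where $\chi$ is a fixed explicit smooth function with values in $[0,1]$, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$.

A moving coordinate mean supplies a witness. Indeed, $F=(1-\chi_r)x_1$ satisfies $|\mathcal L_{b,D}F|\le K^C(1+|x|)\mathbf 1_{|x|\ge r}$ for $r\ge1$, so Itô's formula gives $|\langle p^1-p^0,F\rangle|\le K^Ch/r$. If the mean of $x_1$ changes by $h/K$, then $g=\chi_rx_1/(2r)$ with $r=K^C$ is a witness once $K$ is replaced by a fixed power of $K$.

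The next two examples explain why we ask for three snapshots and a witness.

**Example 2.4 (Two snapshots are not enough).** Let $d=1$ and $t_0=1$. For any $D\in[1,2]$, put $c=h/(1-e^{-Dh})$ and $b(x)=D(c-x)$. Then $p_t=\mathcal N(c(1-e^{-D(t-1)}),1)$ is a flow of marginals of (1). For every such $D$, the first two snapshots are $\mathcal N(0,1)$ and $\mathcal N(h,1)$.

**Example 2.5 (Transience can be hidden).** This is a standard birthday construction. Let $p_0$ be the empirical measure of $N$ independent standard Gaussian points $\xi_j\in\mathbb R^d$, and let $b(x)=-Dx$ with $D\in\{1/2,1\}$. A sample at time $t$ is

$$
X=e^{-Dt}\xi_I+\sqrt{1-e^{-2Dt}}\,Z,\qquad I\text{ uniform}.
$$

Given $I$, each $X\cdot\xi_j$ is a sum of $d$ independent subexponential variables, with mean $e^{-Dt}$ if $j=I$ and mean $0$ otherwise. Take $N=\lceil e^{cd}\rceil$ with $c>0$ small. By Bernstein's inequality and a union bound, the set $\{x:\max_jx\cdot\xi_j\ge e^{-3D/2}d\}$ has expected mass tending to $1$ under $p_1$ and to $0$ under $p_2$. Thus, with probability tending to one, $\|p_1-p_2\|\ge1$ and the moment bounds hold with $K=Cd$.

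However, after averaging over the $\xi_j$, samples with distinct indices $I$ are independent standard Gaussians for either value of $D$. Among $n$ samples, an index repeats with probability at most $n^2/N$. Learning $D$ therefore takes exponentially many samples.

Our algorithms use the divided differences

$$
\mu_0=p^0,\qquad \mu_1=\frac{p^1-p^0}{h},\qquad \mu_2=\frac{p^2-2p^1+p^0}{h^2}.
$$

The Markov property gives

$$
\langle\mu_{i+1},f\rangle=\langle\mu_i,(P_hf-f)/h\rangle,\qquad i=0,1. \tag{2}
$$

A *test* is a function $f\in C_c^\infty(\mathbb R^d)$, with size $\|f\|_*=\sup_x(1+|x|)^2\sum_{k=0}^3|\nabla^kf(x)|$. The *defects* of a candidate $(b',D')$ are

$$
\mathcal E_i(b',D';f)=\langle\mu_{i+1},f\rangle-\langle\mu_i,\mathcal L_{b',D'}f\rangle,\qquad i=0,1 .
$$

They are affine in the candidate and can be estimated from unpaired samples. The following estimates are proved in Appendix A.

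**Lemma 2.6 (Regularity of the marginals).** Under Assumption 2.1:

(a) $\|p_{t+s}-p_t\|\le K^Cs$ for $1/(2K)\le t\le t_0+2h$ and $s>0$. In particular, $\|\mu_1\|\le K^C$.

(b) For bounded Borel $f$, $\rho>0$ and $r\ge1$,

$$
|\langle\mu_1,f-S_\rho f\rangle|\le K^C\rho\|f\|_\infty,\qquad |\mu_1|(\{|x|\ge r\})\le K^Cr^{-1/3}.
$$

(c) The true parameters satisfy $|\mathcal E_i(b,D;f)|\le K^C\sqrt h\,\|f\|_*$ for every test $f$ and $i=0,1$.

## 3 EFFECTIVE IDENTIFIABILITY RESULTS

If two candidates have different diffusivities, the difference of their generators is a multiple of

$$
R=\beta\cdot\nabla+\Delta,\qquad \beta=\frac{b'-b''}{D'-D''}.
$$

To tell them apart, we need a test $f$ for which $\langle\mu_0,Rf\rangle$ or $\langle\mu_1,Rf\rangle$ is not small. We construct one from the witness.

Fix $\lambda\in(0,1]$, and put $\rho=\lambda^2$ and $r=\lambda^{-6}$. Let $\bar\beta=\beta\circ\Pi$, where $\Pi$ is the projection onto the ball of radius $2r$. Run the residual process

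$$
\mathrm dY_s=\bar\beta(Y_s)\,\mathrm ds+\sqrt2\,\mathrm dW_s
$$

until an independent exponential time $T$ of rate $\lambda$, and define

$$
\zeta(x)=\mathbb E_x\,g(Y_T),\qquad u=S_\rho\zeta,\qquad f_0=\chi_ru^2,\qquad f_1=\chi_ru. \tag{3}
$$

These functions do not use the true parameters.

**Theorem 3.1 (Every residual process is exposed).** There are absolute constants $C_0,C_1$ with the following property. Suppose that Assumption 2.1 holds, $g$ is a witness, and $h\le K^{-C_1}$. For every $\beta$ with $\|\beta\|_{\rm Lip}\le K$, the tests (3) with $\lambda=K^{-C_0}$ satisfy

$$
\|f_0\|_*,\ \|f_1\|_*\le K^{C_1},\qquad \max_{i=0,1}|\langle\mu_i,Rf_i\rangle|\ge K^{-C_1}.
$$

The idea is as follows. If $f_1$ detects nothing, the mean of $u$ moves as fast as the mean of $g$. If $f_0$ detects nothing, $u$ is nearly flat where the population lives. Since $Ru$ is also small, the true dynamics then cannot move the mean of $u$.

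*Proof.* The tests are supported where $\bar\beta=\beta$, and $\|\bar\beta\|_{\rm Lip}\le K$. We may therefore replace $\beta$ by $\bar\beta$. All constants $C$ below are independent of $\lambda$.

By Lemma A.3, $|\zeta|\le1$, $\mathrm{Lip}(\zeta)\le K^C$, and $R\zeta=\lambda(\zeta-g)$ in distributions. Gaussian smoothing gives

$$
Ru=\lambda(u-S_\rho g)+\omega,\qquad
\omega(x)=\mathbb E\big[(\beta(x)-\beta(x+\rho Z))\cdot\nabla\zeta(x+\rho Z)\big]. \tag{4}
$$

Hence

$$
|u|\le1,\qquad |\nabla u|\le K^C,\qquad |\omega|\le K^C\lambda^2,\qquad |Ru|\le K^C\lambda. \tag{5}
$$

Derivatives of $u$ of order $k\le3$ are bounded by $K^C\rho^{-k}$, so $\|f_i\|_*\le K^Cr^2\rho^{-3}=K^C\lambda^{-18}$. We will also use the identity

$$
R(u^2)=2uRu+2|\nabla u|^2. \tag{6}
$$

Linear growth of $\beta$ gives $|R\chi_r|\le K^C$. By the product rule, (5) and (6), the functions $Ru$, $R(u^2)$, $Rf_0$, $Rf_1$ and $\nabla f_1$ are all bounded by $K^C$. The cutoff changes nothing on $\{|x|<r\}$. The complement of this ball has mass at most $K^C\lambda^2$ under both $\mu_0$ and $|\mu_1|$, by Markov's inequality and Lemma 2.6(b).

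Suppose now that $h\le\lambda^{38}$ and that $|\langle\mu_i,Rf_i\rangle|\le\lambda^2$ for both $i$. Removing the cutoff gives

$$
|\langle\mu_1,Ru\rangle|+|\langle\mu_0,R(u^2)\rangle|\le K^C\lambda^2. \tag{7}
$$

*The means of $u$ and $g$ move together.* Integrate (4) against $\mu_1$ and divide by $\lambda$. By (5), (7) and Lemma 2.6(a,b),

$$
|\langle\mu_1,u-g\rangle|\le K^C\lambda. \tag{8}
$$

*The function $u$ is nearly flat.* Integrate (6) against $\mu_0$. By (5) and (7),

$$
\langle\mu_0,|\nabla u|^2\rangle\le K^C\lambda. \tag{9}
$$

*The mean of $u$ barely moves.* The true generator splits as

$$
\mathcal L_{b,D}=DR+(b-D\beta)\cdot\nabla,\qquad |b-D\beta|\le K^C(1+|x|).
$$

By (5), (9) and Cauchy–Schwarz, $|\langle\mu_0,\mathcal L_{b,D}u\rangle|\le K^C\sqrt\lambda$. The same splitting bounds $|\mathcal L_{b,D}(u-f_1)|$ by $K^C(1+|x|)\mathbf 1_{|x|\ge r}$, whose integral against $\mu_0$ is at most $K^C/r$. Lemma 2.6(b,c) now yields

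$$
|\langle\mu_1,u\rangle|\le|\langle\mu_0,\mathcal L_{b,D}f_1\rangle|+K^C\big(\lambda^2+\sqrt h\,\|f_1\|_*\big)\le K^C\sqrt\lambda .
$$

Together with (8), this gives $K^{-1}\le|\langle\mu_1,g\rangle|\le K^C\sqrt\lambda$. This is false for $\lambda=K^{-C_0}$ when $C_0$ is large enough. So one of the two pairings exceeds $\lambda^2$ in absolute value, and a sufficiently large $C_1$ gives all the claims. ∎

Lemma A.4 shows that these tests, their gradients and their Laplacians can be evaluated by simulation in polynomial time.

Consider two candidates with $\|b'\|_{\rm Lip},\|b''\|_{\rm Lip}\le K$ and $|D'-D''|\ge\varepsilon$. Apply Theorem 3.1 with $Q=2K/\varepsilon$ in place of $K$. For $h\le Q^{-C_1}$, we obtain tests of size at most $Q^{C_1}$ with

$$
\max_{i=0,1}\big|\mathcal E_i(b',D';f_i)-\mathcal E_i(b'',D'';f_i)\big|\ge\varepsilon Q^{-C_1}. \tag{10}
$$

The first consequence needs no parametrization of the drift.

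**Corollary 3.2 (Stability from three marginals).** Let two SDEs satisfy Assumption 2.1, with diffusivities $D,D'$ and snapshots $p^j,q^j$. If $h\le(\varepsilon/K)^C$, $\|p^1-p^0\|\ge h/K$, and $\|p^j-q^j\|\le h^3$ for $j=0,1,2$, then $|D-D'|<\varepsilon$.

*Proof.* The sign of $p^1-p^0$ is a witness. By Lemma 2.6(c), each SDE has defects at most $K^C\sqrt h\|f\|_*$ relative to its own snapshots. Replacing $q^j$ by $p^j$ changes each divided difference by at most $4h$ in norm. So both SDEs have defects at most $K^C\sqrt h\|f\|_*$ relative to the $p^j$. If $|D-D'|\ge\varepsilon$, this contradicts (10). ∎

**Theorem 3.3 (Learning over a list of drifts).** Suppose that Assumption 2.1 holds, a witness is given, and $h\le(\varepsilon/K)^C$. Let $\mathcal B$ be a given finite set of fields with $\|\cdot\|_{\rm Lip}\le K$, containing some $b^\circ$ with $\langle p^0+p^1,|b-b^\circ|\rangle\le h^2$. Then

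$$
n=\big(K/(\varepsilon h)\big)^C\log(|\mathcal B|/\alpha)
$$

samples per snapshot suffice to find $\hat D$ with $|\hat D-D|\le\varepsilon$, with probability at least $1-\alpha$. The running time is polynomial in $n$ and $|\mathcal B|$.

*Proof.* Form candidates by pairing $\mathcal B$ with a grid of mesh at most $\sqrt h$ in $[K^{-1},K]$. Let $D^\circ$ be the grid point nearest to $D$. By Lemma 2.6(a,c) and the assumption on $b^\circ$, the candidate $(b^\circ,D^\circ)$ has defects at most $K^C\sqrt h\|f\|_*$.

For each pair of candidates whose diffusivities differ by at least $\varepsilon/2$, construct the tests of (10), with $\varepsilon/2$ in place of $\varepsilon$. Call the resulting lower bound $\kappa$. Estimate the defects of both members of the pair on these tests to within $\kappa/8$. The tests do not depend on the samples, so Lemma A.4 and a union bound give the stated sample size.

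Discard every candidate that has an estimated defect larger than $\kappa/4$ in absolute value. Our bound on $h$ makes the defects of $(b^\circ,D^\circ)$ at most $\kappa/8$, so it survives. By (10), every candidate with $|D'-D^\circ|\ge\varepsilon/2$ has a defect of size at least $7\kappa/8$ and is discarded. Return the diffusivity of any survivor. ∎

For example, consider neural network drifts $b_\vartheta$, $\vartheta\in[-1,1]^P$, that satisfy the Lipschitz bound and $|b_\vartheta(x)-b_{\vartheta'}(x)|\le H|\vartheta-\vartheta'|_\infty(1+|x|)$ with $H\ge1$. If the truth is in this class, a grid of weights gives $\log|\mathcal B|\le P\log(CHK/h^2)$. The sample size is then polynomial, although the enumeration is not.

## 4 RESIDUAL REFINEMENT: A POLYNOMIAL-TIME ALGORITHM

Under Assumption 2.2, enumeration can be avoided. The true parameter $z_*=(\theta,D)$ lies in the convex set

$$
\mathcal Z=\{\theta':|\theta'|\le K\}\times[K^{-1},K],
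$$

whose diameter is at most $3K$. Each pair $(i,f)$, with $i\in\{0,1\}$ and $f$ a test, defines a row and a response:

$$
a=\big(\langle\mu_i,v_1\cdot\nabla f\rangle,\dots,\langle\mu_i,v_m\cdot\nabla f\rangle,\langle\mu_i,\Delta f\rangle\big),\qquad y=\langle\mu_{i+1},f\rangle .
$$

By Lemma 2.6,

$$
|a|\le K^C\|f\|_*,\qquad |y-a\cdot z_*|\le K^C\sqrt h\,\|f\|_*. \tag{11}
$$

The algorithm looks for a direction in which the current equations leave $D$ undetermined. It then simulates the residual process of that direction and adds the resulting tests.

> **Algorithm 1 (Residual refinement).**
>
> **Input:** the dictionary, a witness, samples, and a tolerance $\tau\in(0,1)$.
>
> 1. Set $Q=K^2/\tau$, $\kappa=\frac12Q^{-C_1}$ and $M=\kappa^2\tau^2I_{m+1}$.
> 2. Find the minimizer $w=(\eta,1)$ of $w^\top Mw$ over $\eta\in\mathbb R^m$.
> 3. If $w^\top Mw\ge\kappa^2$, return the recorded pairs.
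> 4. Construct the tests $f_0,f_1$ of Theorem 3.1 for $\beta=b_\eta$, with $Q$ in place of $K$. Record $(0,f_0)$ and $(1,f_1)$.
> 5. Compute estimates $\hat a_0,\hat a_1$ of their rows from fresh samples. Add $\hat a_0\hat a_0^\top+\hat a_1\hat a_1^\top$ to $M$, and go to step 2.

**Proposition 4.1 (The recorded tests determine the diffusivity).** Suppose that Assumptions 2.1 and 2.2 hold, a witness is given, and $h\le Q^{-C_1}$. Algorithm 1 can be run with $(Q/h)^C\log(1/\alpha)$ samples, in time polynomial in that number, so that the following holds with probability at least $1-\alpha$. It stops within $C(m+1)\log Q$ rounds, and the matrix $A$ of exact recorded rows satisfies

$$
|\delta|\le2\tau|w|+Q^C|Aw|\qquad\text{for all }w=(\eta,\delta)\in\mathbb R^{m+1}. \tag{12}
$$

*Proof.* Cap the number of rounds at $N_*=\lceil C(m+1)\log Q\rceil$. Estimate each row to within $\kappa\tau/\sqrt{2N_*}$. By Lemma A.4, all estimates succeed with the stated probability and cost. We work on that event.

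If step 4 is reached, then $w^\top Mw<\kappa^2$. Thus $|w|<1/\tau$ and $\|b_\eta\|_{\rm Lip}\le Q$. By Theorem 3.1, one of the new rows satisfies $|a\cdot w|\ge2\kappa$, and so $|\hat a\cdot w|\ge\kappa$. Cauchy–Schwarz gives

$$
\hat a^\top M^{-1}\hat a\ge\frac{(\hat a\cdot w)^2}{w^\top Mw}\ge1 .
$$

Hence $\det M$ at least doubles in each round. By (11), every estimated row has norm at most $Q^C$. After $N$ rounds,

$$
2^N(\kappa\tau)^{2(m+1)}\le\det M\le(1+NQ^C)^{m+1}.
$$

Since $m\le Q$, this forces $N\le C(m+1)\log Q$. A large enough cap is therefore never reached.

At termination, homogeneity gives $\kappa^2\delta^2\le\kappa^2\tau^2|w|^2+|\hat Aw|^2$ for all $w$. Since $\|\hat A-A\|\le\kappa\tau$, inequality (12) follows. ∎

For a gradient dictionary, the potentials themselves test the drift, as in action matching (Neklyudov et al., 2023). Normalize $\Psi_j(0)=0$ and define

$$
\phi_j=-\chi_{1/\tau}\,S_\tau\Psi_j,\qquad G_{jk}=\langle p^0,v_j\cdot v_k\rangle .
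$$

**Lemma 4.2 (Tests for the drift).** Under Assumptions 2.1 and 2.2 with a gradient dictionary, $\|\phi_j\|_*\le Q^C$. The matrix $B$ of rows of the pairs $(0,\phi_j)$ satisfies

$$
|G\eta|\le|Bw|+K^C(\tau|\eta|+|\delta|)\qquad\text{for all }w=(\eta,\delta). \tag{13}
$$

*Proof.* We have $|S_\tau\Psi_j|\le K^C(1+|x|)^2$ and $|S_\tau v_j-v_j|\le K^C\tau$. The second and third derivatives of $S_\tau\Psi_j$ are bounded by $K^C$ and $K^C/\tau$. The product rule gives the bound on $\|\phi_j\|_*$, as well as

$$
|\Delta\phi_j|\le K^C,\qquad |\nabla\phi_j-v_j|\le K^C\big(\tau+(1+|x|)\mathbf 1_{|x|\ge1/\tau}\big).
$$

By the fourth moment bound, $|\langle p^0,v_k\cdot\nabla\phi_j\rangle-G_{jk}|\le K^C\tau$. This proves (13). ∎

Let $\mathbf A$ be the matrix $A$, with $B$ appended in the gradient case. Let $\mathbf y$ be the corresponding vector of responses.

**Theorem 4.3 (Polynomial-time learning from three snapshots).** Suppose that Assumptions 2.1 and 2.2 hold, a witness is given, and $h\le(\varepsilon/K)^C$. There is an algorithm that uses

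$$
n=\big(K/(\varepsilon h)\big)^C\log(1/\alpha)
$$

samples per snapshot, runs in time polynomial in $n$, and returns $(\hat\theta,\hat D)$ such that, with probability at least $1-\alpha$:

(a) $|\hat D-D|\le\varepsilon$;

(b) if the dictionary is a gradient dictionary, also $\|b_{\hat\theta}-b\|_{L^2(p^0)}\le\varepsilon$.

At the largest permitted spacing, the cost is polynomial in $K$, $1/\varepsilon$ and $\log(1/\alpha)$.

*Proof.* Run Algorithm 1. From fresh samples, estimate $\mathbf A$ and $\mathbf y$ to within $\xi$ in norm. By projected gradient descent, find $\hat z\in\mathcal Z$ that minimizes $|\hat{\mathbf A}z-\hat{\mathbf y}|$ to within $\xi$. This takes time polynomial in $Q/\xi$.

Put $w=\hat z-z_*=(\eta,\delta)$. Since $z_*$ is feasible, (11) gives

$$
|w|\le3K,\qquad |\mathbf Aw|\le Q^C(\xi+\sqrt h).
$$

Take $\xi$ and $h$ below a sufficiently large negative power of $Q$. Then (12) gives $|\delta|\le7K\tau$. In the gradient case, (13) gives $|G\eta|\le K^C\tau$, and therefore

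$$
\|b_{\hat\theta}-b\|_{L^2(p^0)}^2=\eta^\top G\eta\le K^C\tau .
$$

Choose $\tau=\varepsilon^2K^{-C}$. ∎

In Theorem 4.3, the spacing shrinks with the target accuracy. We can remove this dependence when $G$ is well conditioned. That condition concerns only the redundancy of the dictionary: $G/(2D)$ is the rate of Fisher information for $\theta$ at time $t_0$ when whole trajectories are observed.

**Theorem 4.4 (Fixed spacing and the parametric rate).** Suppose that Assumptions 2.1 and 2.2 hold with a gradient dictionary, $G\succeq K^{-1}I$, a witness is given, and $h\le K^{-C}$. Then $z_*$ is the only parameter in $\mathcal Z$ whose SDE carries $p^0$ to $p^1$ and $p^1$ to $p^2$ in time $h$. Moreover, for every $\varepsilon$,

$$
n=(K/h)^C\,\varepsilon^{-2}\log(1/\alpha)
$$

samples per snapshot suffice to find $\hat z$ with $|\hat z-z_*|\le\varepsilon$, with probability at least $1-\alpha$, in time polynomial in $n$.

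*Proof.* Combining (12), (13) and $|\eta|\le K|G\eta|$ gives

$$
|w|\le K^{C_2}\tau|w|+Q^C|\mathbf Aw|,
$$

where $C_2$ does not depend on $\tau$. Run Algorithm 1 with $\tau=\frac12K^{-C_2}$. Then $\mathbf A$ has smallest singular value at least $K^{-C}$. It has at most $K^C$ rows, and their tests have size at most $K^C$.

We now correct the time discretization error. Let $P^z$ be the semigroup with parameter $z\in\mathcal Z$, and let $F(z)$ have one entry for each pair $(i,f)$, equal to

$$
\langle\mu_{i+1},f\rangle-\langle\mu_i,(P_h^zf-f)/h\rangle .
$$

By (2), $F(z_*)=0$. Write $F(z)=\mathbf y-\mathbf Az-e(z)$. Hölder's inequality and $|\mu_1|\le(p^0+p^1)/h$ give

$$
\langle|\mu_1|,1+|x|\rangle\le\|\mu_1\|^{3/4}\langle|\mu_1|,(1+|x|)^4\rangle^{1/4}\le K^Ch^{-1/4}.
$$

Lemma A.2, applied with $K^3$ in place of $K$, then shows that $e$ is $K^Ch^{1/4}$-Lipschitz on $\mathcal Z$. Thus

$$
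|F(z)-\mathbf A(z_*-z)|\le K^Ch^{1/4}|z-z_*|. \tag{14}
$$

For $h\le K^{-C}$, the only zero of $F$ in $\mathcal Z$ is $z_*$. This proves uniqueness.

Estimate $\mathbf A$ to an accuracy $K^{-C}$ small enough that the pseudoinverse satisfies $\|\hat{\mathbf A}^+\|\le K^C$ and $\|I-\hat{\mathbf A}^+\mathbf A\|\le1/4$. Starting anywhere in $\mathcal Z$, iterate

$$
z_{k+1}=\mathrm{proj}_{\mathcal Z}\big(z_k+\hat{\mathbf A}^+\hat F_k\big),
$$

where $\hat F_k$ estimates $F(z_k)$ to within $K^{-C}(3/4)^k$. By (14),

$$
|z_{k+1}-z_*|\le\tfrac12|z_k-z_*|+\tfrac12(3/4)^k .
$$

So $|z_k-z_*|\le3K(3/4)^k$. Stop at the first $k_*$ for which this bound is at most $\varepsilon$.

To compute $\hat F_k$, take fresh samples and advance them for time $h$ under $z_k$ by the Euler scheme. With step $\ell$ and starting point $x$, the mean error of that scheme is at most $K^C(1+|x|)\sqrt\ell$. Polynomially many steps therefore make the bias smaller than half the required accuracy.

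The summands in $\hat F_k$ are bounded by $K^C/h^2$. Allot failure probability $\alpha2^{k-k_*-1}$ to step $k$, and $\alpha/2$ to the preliminary steps. By Hoeffding's inequality, the iteration uses at most

$$
(K/h)^C\sum_{k<k_*}(16/9)^k\log(2^{k_*-k+1}/\alpha)\le(K/h)^C\varepsilon^{-2}\log(1/\alpha)
$$

samples. ∎

The power $\varepsilon^{-2}$ is optimal. Estimating the constant drift of a Brownian motion already amounts to estimating a Gaussian mean.

## 5 LEARNING IS EQUIVALENT TO DETECTING TRANSIENCE

So far the witness has been given. We now show that any efficient test of non-stationarity produces one, and that such a test is also necessary.

For each $K$, let $\mathcal F_K$ be a set of triples $(b,D,p_0)$ with a common known dictionary. We require Assumption 2.2, the bounds on $d$, $b$ and $D$ in Assumption 2.1, and $\mathbb E|X_t|^4\le K^4(1+t)^4$ for all $t\ge0$. An algorithm knows $K$ and may request an independent sample at any time $t\ge1$, at cost $t$.

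The *half-speed copy* of $(b,D,p_0)$ is $(b/2,D/2,p_{1/2})$, whose marginal at time $t$ is $p_{(1+t)/2}$. Including these copies excludes families in which the unit of time, and with it possibly $D$, is known in advance.

- The family is *efficiently detectable* if an algorithm with cost polynomial in $K$ reports "transient" with probability at least $2/3$ on every member of $\mathcal F_K$, and with probability at most $1/3$ on every source whose law does not depend on time.
- It is *efficiently learnable* if an algorithm with cost polynomial in $K$ and $1/\varepsilon$ estimates the diffusivity to within $\varepsilon$, with probability at least $2/3$, on every member of $\mathcal F_K$ and on every half-speed copy.

**Theorem 5.1 (Computational identifiability).** A family as above is efficiently learnable if and only if it is efficiently detectable.

*Proof.* Suppose that the family is learnable. Take $\varepsilon=1/(10K)$, and raise the success probability to $0.95$ by taking a median. Stop the learner with output $0$ if it exceeds its time bound. Run it once on the source, and once with each requested time $t$ replaced by $(1+t)/2$. Call the outputs $\hat D_1$ and $\hat D_2$.

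On a member of $\mathcal F_K$, they estimate $D$ and $D/2$, so $\hat D_1>\hat D_2$ with probability at least $0.9$. On a time-independent source, they are independent and identically distributed, so this probability is at most $1/2$. Report "transient" if the inequality holds in two independent trials. The two probabilities become at least $0.81$ and at most $0.25$.

Conversely, suppose that a detector has cost at most an integer $n$ that is polynomial in $K$. By padding, it makes exactly $n$ requests, all at times in $[1,n]$. First let the source be a member of $\mathcal F_K$. Let $H_k$ be the probability of "transient" when the first $k$ requests are answered truthfully and the others by samples from $p_1$. Then $H_n-H_0\ge1/3$.

Choose $k$ uniformly from $\{1,\dots,n\}$. Draw and fix the detector's randomness, truthful answers to its first $k-1$ requests, and $n-k$ samples from $p_1$ for its last requests. Let $t$ be the time of request $k$. Define $g(x)\in\{0,1\}$ as the detector's verdict when that request is answered by $x$. This function can be evaluated in polynomial time, and

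$$
\mathbb E\langle p_t-p_1,g\rangle=\frac{H_n-H_0}{n}\ge\frac1{3n}.
$$

Hence $\langle p_t-p_1,g\rangle\ge1/(6n)$ with probability at least $1/(6n)$.

For a half-speed copy, the same construction works after replacing each requested time $t$ by $2t-1$. Generate $Cn$ functions by each of the two constructions. With probability at least $0.99$, the mean of one of them under the source increases by $1/(6n)$ between time $1$ and some time in $[1,2n]$.

Set $K'=100Kn^2$ and $h=(\varepsilon/K')^C$. Assumption 2.1 holds with $K'$ for every $t_0\in[1,2n]$. By Lemma 2.6(a), rounding the later time down to the grid $1+h\mathbb N$ loses at most $1/(12n)$. So over some grid step, the mean increases by at least $h/(24n^2)$.

Estimate the increments of all the functions over all grid steps to within $h/(100n^2)$, and select the largest. With probability at least $0.99$, the true value of the selected increment is at least $h/(50n^2)\ge h/K'$. We have found a witness and a time $t_0$. Theorem 4.3(a), with $K'$ and $\alpha=0.1$, completes the proof. ∎

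## 6 RELATED WORKS

**Identifiability theory.** The closest work is Guan et al. (2026). We take the residual process from their proof, and the necessity direction of Theorem 5.1 adapts their time-rescaling argument. Their argument for the diffusivity does not use the gradient structure. Their three-marginal result concerns exact marginals, random times and a countable set of candidates. Ours uses samples and uncountable classes, but requires close spacing. Guan et al. (2024) treat linear SDEs. Yu and Li (2026) show that, for sufficiently smooth uniformly elliptic SDEs, a comeager set of initial densities identifies both coefficients from continuously observed marginals. They leave recovery from empirical distributions open.

**Inference from population dynamics.** Moment equations derived from the generator go back at least to Hansen and Scheinkman (1995). Action matching (Neklyudov et al., 2023) learns gradient drifts with known diffusivity. JKOnet\* (Terpin et al., 2024) and nn-APPEX (Guan et al., 2026) also estimate the diffusivity. Nguyen and Malysheva (2026) give finite-sample bounds for weak-form estimation with known diffusion. Those bounds depend on the smallest singular value of the moment system and contain a quadrature error. Algorithm 1 constructs tests for which the needed conditioning is proved, and Theorem 4.4 removes the quadrature error. We know of no earlier polynomial-time guarantee for nonlinear drifts with unknown diffusivity in high dimension.

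**Techniques.** Building tests from a diffusion is the generator approach to Stein's method (Barbour, 1990). Its quantitative versions typically assume convergence to equilibrium (Gorham et al., 2019). We replace the Poisson equation by a resolvent equation, as Kipnis and Varadhan (1986) do for central limit theorems. Identity (6) is a standard tool in uniqueness proofs for invariant measures (Bogachev et al., 2015). Adding violated tests resembles multicalibration (Hébert-Johnson et al., 2018). The determinant bound is the elliptical potential argument (Abbasi-Yadkori et al., 2011), and Section 5 uses the hybrid argument (Goldwasser and Micali, 1984).

## 7 CONCLUSIONS

For Lipschitz dictionary drifts with isotropic noise and controlled moments, learning the diffusivity is no harder, up to polynomial factors, than detecting that the population changes. Once a moving statistic is available, three close snapshots suffice. The statistic need not be related to the noise, because the residual process converts it into tests that are.

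**Limitations and future work.** Our exponents are large and unoptimized, and we report no experiments. The spacing must be polynomially small, and outside Theorem 4.4 it also depends on the accuracy. For nonlinear parametrizations we bound only the sample size polynomially. For non-gradient dictionaries we recover only the diffusivity. Measurement noise, growth and unknown anisotropic diffusion are not covered. In the last case, the difference of two generators need not be a multiple of a Markov generator, so a different construction of tests is needed.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- M. Arnaudon, A. Thalmaier and F.-Y. Wang (2006). Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.*
- A. D. Barbour (1990). Stein's method for diffusion approximations. *Probab. Theory Relat. Fields*.
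- V. Bogachev, N. Krylov, M. Röckner and S. Shaposhnikov (2015). *Fokker–Planck–Kolmogorov Equations*. AMS.
- A. Dalalyan (2017). Theoretical guarantees for approximate sampling from smooth and log-concave densities. *J. R. Stat. Soc. B*.
- S. Goldwasser and S. Micali (1984). Probabilistic encryption. *J. Comput. Syst. Sci.*
- J. Gorham, A. Duncan, S. Vollmer and L. Mackey (2019). Measuring sample quality with diffusions. *Ann. Appl. Probab.*
- V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva and G. Schiebinger (2024). Identifying drift, diffusion, and causal structure from temporal snapshots. arXiv:2410.22729.
- V. Guan, J. Janssen, N. Lanzetti, A. Terpin, G. Schiebinger and E. Robeva (2026). Gradient-flow SDEs have unique transient population dynamics. *AISTATS*; arXiv:2505.21770.
- L. P. Hansen and J. Scheinkman (1995). Back to the future: generating moment implications for continuous-time Markov processes. *Econometrica*.
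- T. Hashimoto, D. Gifford and T. Jaakkola (2016). Learning population-level diffusions with generative RNNs. *ICML*.
- Ú. Hébert-Johnson, M. Kim, O. Reingold and G. Rothblum (2018). Multicalibration: calibration for the (computationally-identifiable) masses. *ICML*.
- C. Kipnis and S. R. S. Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Commun. Math. Phys.*
- H. Lavenant, S. Zhang, Y.-H. Kim and G. Schiebinger (2024). Toward a mathematical theory of trajectory inference. *Ann. Appl. Probab.*
- K. Neklyudov, R. Brekelmans, D. Severo and A. Makhzani (2023). Action matching: learning stochastic dynamics from samples. *ICML*.
- N. D. Nguyen and V. Malysheva (2026). Beyond gradient flow: identifiability and recovery from distribution snapshots. arXiv:2609.35060.
- A. Terpin, N. Lanzetti, M. Gadea and F. Dörfler (2024). Learning diffusion at lightspeed. *NeurIPS*.
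- F.-Y. Wang (2014). Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.*
- C. Weinreb, S. Wolock, B. Tusi, M. Socolovsky and A. Klein (2018). Fundamental limits on dynamic inference from single-cell snapshots. *PNAS*.
- P. Yu and Q. Li (2026). On the identifiability of autonomous stochastic differential equations from time marginals. arXiv:2612.19814.

## A ADDITIONAL PROOFS

The estimates below are of a classical type. We prove them because their polynomial dependence on $K$ is essential.

### A.1 Semigroup Estimates

In Lemmas A.1 and A.2, we assume $d\le K$, and every pair $(b,D)$ satisfies $\|b\|_{\rm Lip}\le K$ and $K^{-1}\le D\le K$.

**Lemma A.1 (Smoothing).** For Borel $f$ with $|f|\le1$, $a\in\mathbb R^d$ and $s,t>0$,

$$
\mathrm{Lip}(P_tf)\le K^C(1+t^{-1/2}),\qquad
\|P_t(f(\cdot+a)-f)\|_\infty\le K^C(1+t^{-1/2})|a|. \tag{15}
$$

If $t\ge1/(2K)$, then also

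$$
|P_{t+s}f(x)-P_tf(x)|\le K^Cs(1+|x|). \tag{16}
$$

*Proof.* We use coupling by change of measure (Arnaudon et al., 2006; Wang, 2014). Let $t\le1$, start $X$ at $x$, and consider $X_s+a_s$, where $a_s=(1-s/t)a$ or $a_s=(s/t)a$. The drift of the shifted process differs from $b$, evaluated at its current position, by at most $(K+1/t)|a|$. By Girsanov's theorem, its relative entropy with respect to the solution of (1) with the same starting point is at most $t(K+1/t)^2|a|^2/(4D)$. Pinsker's inequality gives the two bounds in (15), one for each shift. The semigroup property extends them to $t>1$.

For (16), first let $f\in C_b^\infty$, and let $b$ be smooth with bounded derivatives of all positive orders. Differentiating the backward equation and applying Duhamel's formula gives

$$
\partial_jP_sf=P_s\partial_jf+\int_0^sP_{s-s'}\big(\partial_jb\cdot\nabla P_{s'}f\big)\,\mathrm ds'. \tag{17}
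$$

Apply this with $s=1/(4K)$ and with $P_{t-s}f$ in place of $f$. By (15), the functions to which $P_s$ and $P_{s-s'}$ are applied on the right are bounded by $K^C$. A second use of (15), whose singularity is integrable, gives $\|\nabla^2P_tf\|_\infty\le K^C$. Hence $|\partial_tP_tf|=|\mathcal L_{b,D}P_tf|\le K^C(1+|x|)$ for all $t\ge1/(2K)$, which proves (16).

For Lipschitz $b$, use $S_\rho b$ and let $\rho\to0$. The drifts converge uniformly, so the solutions converge by Grönwall's inequality. Finally, (16) is a bound in total variation, so it extends from smooth to Borel $f$. ∎

**Lemma A.2 (One-step remainder).** Put $\mathsf e_{b,D}f=(P_hf-f)/h-\mathcal L_{b,D}f$. For every test $f$ and $h\le1$,

$$
\|\mathsf e_{b,D}f\|_\infty\le K^C\sqrt h\,\|f\|_*.
$$

If $h\le1/K$, then

$$
|\mathsf e_{b,D}f(x)-\mathsf e_{b',D'}f(x)|\le K^C\sqrt h\,(1+|x|)\big(\|b-b'\|_{\rm Lip}+|D-D'|\big)\|f\|_*.
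$$

*Proof.* Let $F$ be Lipschitz with $|F|\le1$ and $|\nabla F(x)|\le(1+|x|)^{-1}$ almost everywhere. Distinguishing whether $|y-x|\le(1+|x|)/2$ shows that $|F(y)-F(x)|\le4|y-x|/(1+|x|)$. For $s\le1/K$, Grönwall's inequality gives $\mathbb E_x|X_s-x|\le K^C\sqrt s\,(1+|x|)$. Therefore

$$
\|P_sF-F\|_\infty\le K^C\sqrt s. \tag{18}
$$

This bound is trivial for $s>1/K$.

Normalize $\|f\|_*=1$. Then (18) applies to $K^{-C}\mathcal L_{b,D}f$. The first claim follows from $\mathsf e_{b,D}f=h^{-1}\int_0^h(P_s-I)\mathcal L_{b,D}f\,\mathrm ds$.

For the second claim, we may again assume that the drifts are smooth. For $s\le1/K$, synchronous coupling gives $\mathrm{Lip}(P_sF)\le C\,\mathrm{Lip}(F)$. So the integral in (17) is bounded by $K^Cs$, and by (15) its gradient is bounded by $K^C\sqrt s$. Applying (17) to $\partial_jf$ shows that $\partial_kP_s\partial_jf$ is within $K^Cs$ of $P_s\partial_k\partial_jf$. Using (18) for the first and second derivatives of $f$, we obtain

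$$
\|\nabla(P_sf-f)\|_\infty+\|\nabla^2(P_sf-f)\|_\infty\le K^C\sqrt s. \tag{19}
$$

Let $P'$ be the semigroup of $(b',D')$, and let $\mathcal J=\mathcal L_{b,D}-\mathcal L_{b',D'}$. Duhamel's formula gives

$$
\mathsf e_{b,D}f-\mathsf e_{b',D'}f=\frac1h\int_0^h\Big[P_s\mathcal J(P'_{h-s}f-f)+(P_s-I)\mathcal Jf\Big]\mathrm ds .
$$

Bound the first term using (19) and $P_s(1+|\cdot|)\le K^C(1+|\cdot|)$. Bound the second using (18). Both bounds are proportional to $\|b-b'\|_{\rm Lip}+|D-D'|$. ∎

*Proof of Lemma 2.6.* Put $s_0=1/(2K)$. Part (a) follows by integrating (16), at time $s_0$, against $p_{t-s_0}$.

For (b), write

$$
\langle\mu_1,F\rangle=h^{-1}\langle p_{t_0-s_0+h}-p_{t_0-s_0},P_{s_0}F\rangle .
$$

Take $F=f-S_\rho f$. Part (a) and the second bound in (15), averaged over $a=\rho Z$, give the first inequality.

Now let $|f|\le1$ vanish on $\{|x|<r\}$, and let $\rho\le1$. Differentiating the Gaussian kernel and using Cauchy–Schwarz gives

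$$
|\mathcal L_{b,D}S_\rho f(x)|\le K^C\rho^{-2}(1+|x|)\,\mathbb P(|x+\rho Z|\ge r)^{1/2}.
$$

By Cauchy–Schwarz and Markov's inequality, the integral of this function against $p_t$ is at most $K^C\rho^{-2}/r$ for $t\in[t_0,t_0+h]$. Itô's formula and the first inequality then give $|\langle\mu_1,f\rangle|\le K^C(\rho+\rho^{-2}/r)$. Choose $\rho=r^{-1/3}$.

For (c), identity (2) gives $\mathcal E_i(b,D;f)=\langle\mu_i,\mathsf e_{b,D}f\rangle$. Apply Lemma A.2 and part (a). ∎

### A.2 Constructing and Evaluating the Tests

**Lemma A.3 (Resolvent equation).** Let $d\le K$, $\|\beta\|_{\rm Lip}\le K$ and $0<\lambda\le1$, and let $g$ be Borel with $|g|\le1$. Then $\zeta$ in (3) satisfies $|\zeta|\le1$, $\mathrm{Lip}(\zeta)\le K^C$, and $\Delta\zeta+\bar\beta\cdot\nabla\zeta=\lambda(\zeta-g)$ in distributions.

*Proof.* The first bound is immediate. The second follows by integrating (15) against $\lambda e^{-\lambda t}\mathrm dt$. For smooth drift and $g\in C_b^\infty$, the equation is the Laplace transform of the backward equation. It is preserved under uniform limits of the drift with bounded Lipschitz constants, and then under bounded pointwise limits of $g$. In both cases $\zeta$ converges pointwise, and its uniformly bounded gradient converges weak-$*$. Mollification of the drift and the monotone class theorem finish the proof. ∎

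**Lemma A.4 (Cost of estimation).** Let $f$ be a test from Theorem 3.1 with $Q\ge K$ in place of $K$, or a test from Lemma 4.2. Let $\|v\|_{\rm Lip}\le Q$, $i\in\{0,1,2\}$ and $\xi\in(0,1)$. Each of $\langle\mu_i,f\rangle$, $\langle\mu_i,v\cdot\nabla f\rangle$ and $\langle\mu_i,\Delta f\rangle$ can be estimated to within $\xi$, with probability at least $1-\alpha$, from $(Q/(h\xi))^C\log(1/\alpha)$ samples per snapshot that are independent of $f$. The time is polynomial in this number.

*Proof.* Each quantity combines at most three expectations of a function bounded by $Q^C$, with coefficients at most $2/h^2$. Hoeffding's inequality gives the sample size. It remains to evaluate $f$, $\nabla f$ and $\Delta f$ to inverse-polynomial accuracy at points of the support of $f$.

For the tests (3), it suffices to evaluate

$$
u(x)=\mathbb E\,g(Y_T),\qquad \nabla u(x)=\rho^{-1}\mathbb E[g(Y_T)Z],\qquad \Delta u(x)=\rho^{-2}\mathbb E[g(Y_T)(|Z|^2-d)],
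$$

where $Y_0=x+\rho Z$. Capping $T$ at $T_*=\lambda^{-1}\log(1/\gamma)$ changes its law by at most $2\gamma$ in norm.

The field $\bar\beta$ is $Q$-Lipschitz and bounded by $3Qr$. By Girsanov's theorem, as in Dalalyan (2017), the relative entropy of the interpolated Euler scheme with step $\ell$ with respect to $Y$ on $[0,T_*]$ is at most

$$
\tfrac14T_*Q^2\big(9Q^2r^2\ell^2+2d\ell\big),
$$

uniformly in the starting point. We can therefore sample $Y_T$, conditionally on $Z$, to within $3\gamma$ in norm, in time $(Q/\gamma)^C$. The three estimators then have bias at most $Q^C\gamma$ and variance at most $Q^C$. Medians of empirical means achieve any inverse-polynomial accuracy, at a cost logarithmic in the inverse failure probability.

For $\phi_j$, use the same averaging with $S_\tau\Psi_j(x)=\mathbb E\Psi_j(x+\tau Z)$. Its gradient is $-\mathbb Ev_j(x+\tau Z)$ and its Laplacian is $-\tau^{-1}\mathbb E[v_j(x+\tau Z)\cdot Z]$. All variances are at most $Q^C$ on the support of $\phi_j$. ∎
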